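# Entanglement Depth, Joint Measurability, and PAC Learnability of POVM Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many training samples must be measured together in order to learn a jointly measurable class of quantum measurements. We construct such a class that is agnostically PAC learnable on all input states from $\Theta(\epsilon^{-2}\log(1/\delta))$ samples, the rate for estimating the bias of a coin. Yet every learning rule for it, however many samples it receives, must make a measurement entangled across $\Omega(\epsilon^{-2})$ samples. This answers a question of Magner and Padakandla about block measurements. It also refutes their claim that denoised empirical risk minimization is universal, and a later claim of Das and Magner that entanglement gives at most a polynomial advantage for such classes.

We then determine the largest possible advantage for jointly measurable classes in dimension $d$. At the cost of doubling $\epsilon$, any $n$ collectively measured samples can be replaced by $O(n\epsilon^{-2}\log d)$ separately measured ones. For large $d$ this bound is tight in all three parameters. Finally, we show that every nonincreasing sequence in $[0,1/e]$ occurs as the best achievable excess risk of a jointly measurable class, viewed as a function of entanglement depth.

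## 1 Introduction

The purpose of this paper is to determine how much entanglement is needed to learn a class of mutually compatible quantum measurements. We use the PAC model of Heidari, Padakandla and Szpankowski [1]. A learner receives quantum registers with binary labels, drawn independently from an unknown distribution. It measures the registers and selects a two-outcome measurement (POVM) from a known class. The selected measurement should predict the label of a fresh register almost as well as the best one in the class.

A class is *jointly measurable* if all its members are classical post-processings of one *root* measurement. For such a class there is an obvious way to learn: apply the root to each sample and continue classically. Magner and Padakandla [3] built their *denoised empirical risk minimization* (DERM) rule on this idea. Their Corollary 1 asserts that a POVM class is learnable exactly when its fat-shattering dimension is finite at every scale, and that DERM then learns it. They close by asking whether it can help to measure samples in blocks.

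Das and Magner [5] took up this question. Their Theorem 2 asserts that the single-copy sample complexity is at most polynomial in the optimal sample complexity, the accuracy parameters, and the number of approximately jointly measurable sets needed to cover the class.

We show that the advantage is infinite even when that covering number is one. Moreover, the blocks may have to contain a constant fraction of an optimal training set.

### 1.1 Prior work

Upper bounds for learning POVM classes by single-copy rules appear in [1–4]. Das and Magner also give a separation of $\Omega(d^5)$ against $O(d^4)$ between nonadaptive single-copy rules and general rules. It concerns the class of all measurements in dimension $d$, at accuracy of order $1/d$. Pérez-Guijarro [6] shows that VC dimension does not determine learnability in a related model, where concepts are functions on sets of quantum states.

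Strong separations by block size are known for other tasks.

- Chen, Cotler, Huang and Li [7, 8] proved exponential advantages for multi-copy measurements.
- Exponential gaps between $k-1$ and $k$ copies are known for Weyl–Heisenberg observables when $4\nmid k$ [9], and for nonlinear functionals [10].
- Hallgren et al. [11] showed that the coset-state approach to graph isomorphism needs blocks comparable to the information-theoretically sufficient number of copies, if the total is to stay polynomial.

These results concern testing problems, nonlinear functionals or highly incompatible observables. Our task is linear, its observables are exactly compatible, and its sample complexity does not depend on the dimension.

Our starting point is familiar from state identification [12, 13] and information locking [14]. Random states can be identified from few copies collectively, although a measurement of one copy reveals little about them [15]. For PAC learning, however, the upper bound must hold on arbitrary input states, and we need it at the optimal rate at every accuracy.

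We borrow several further ideas. Our root measurement is a Gaussian form of the one used for classical shadows [16]. Lemma 4 is related in spirit to Riedel's observation that redundant records force compatibility [17]. The upper bound in Theorem 2 adapts the probabilistic representations of Beimel, Nissim and Stemmer [18]. One step of our learning rule uses dimension-free shadow tomography [19, 20] as a black box.

### 1.2 Our contributions

1. **A jointly measurable class that needs maximal entanglement depth:** We construct a class with sample complexity $\Theta(\epsilon^{-2}\log(1/\delta))$ for which depth $\Theta(\epsilon^{-2})$ is necessary and sufficient (Theorem 1). The lower bound allows any finite number of samples, adaptivity, unlimited classical communication between blocks, and improper outputs.

2. **Matching bounds on the advantage of entanglement in finite dimension:** For jointly measurable classes in dimension $d$, the worst-case overhead of separable measurements is $\Theta(\epsilon^{-2}\log d)$, in the precise sense of Theorem 2. This corrects Theorem 2 of [5].

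3. **Arbitrary dependence of accuracy on depth:** Within the range $[0,1/e]$, monotonicity is the only constraint on the best excess risk at depth $k$ (Theorem 3). In particular, joint measurability and finite fat-shattering dimension together do not imply learnability.

The proofs are in Section 6.

## 2 Main results: Joint measurability does not limit entanglement depth

### 2.1 Preliminaries

We identify a two-outcome POVM on a Hilbert space $\mathcal H$ with its outcome-1 effect $0\le h\le I$. In all our constructions the domain $\mathcal X$ is the set of **all** density operators on $\mathcal H$.

For a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, put $\sigma_y=\mathbb E[X\,\mathbf 1\{Y=y\}]$. One training sample is then in the state $\omega=\sum_y\sigma_y\otimes|y\rangle\langle y|$, and the misclassification risk is
$$R(h)=\operatorname{Tr}\sigma_1-\operatorname{Tr}h(\sigma_1-\sigma_0).\tag{1}$$

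**Definition 1 (PAC learning).** A learning rule with $m$ samples measures $\omega^{\otimes m}$ and outputs some $\hat h\in\mathrm{Hyp}$. It is $(\epsilon,\delta)$-PAC if, for every $\mathcal D$, with probability at least $1-\delta$,
$$R(\hat h)\le\inf_{h\in\mathrm{Hyp}}R(h)+\epsilon .$$
An *improper* rule may output a classical description of any effect.

**Definition 2 (Joint measurability).** A class is jointly measurable if there is a root POVM $\{\Pi_z\}$ with countably many outcomes such that each member has the form $h=\sum_zf_h(z)\Pi_z$, where $0\le f_h\le1$.

If the root gives outcomes $Z_1,\dots,Z_m$, the denoised empirical risk of [3] is $\frac1m\sum_i|f_h(Z_i)-Y_i|$. It is an average of independent $[0,1]$-valued variables with mean $R(h)$. As in [3], $\mathrm{fat}_\gamma(\mathrm{Hyp})$ denotes the $\gamma$-fat-shattering dimension of the functions $\rho\mapsto\operatorname{Tr}h\rho$.

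A vector in $V^{\otimes m}$ is *$k$-producible* [21] if it is a tensor product over some partition of the $m$ registers into blocks of size at most $k$. It has *bond dimension at most $\chi$* if its coordinates are $(A_1^{c_1}\cdots A_m^{c_m})_{11}$ for some $\chi\times\chi$ matrices $A_i^c$.

**Definition 3 (Depth and memory).** A rule has *entanglement depth at most $k$* if the following holds for every label string and every finite-dimensional subspace $V\subseteq\mathcal H$. On inputs supported in $V^{\otimes m}$, the rule is a classical post-processing of a POVM $|v_z\rangle\langle v_z|\,\nu(dz)$ in which every $v_z$ is $k$-producible.

The rule *uses $Q$ qubits of memory* if the same holds with vectors of bond dimension at most $2^Q$.

Depth one covers DERM and all adaptive single-copy, LOCC and separable measurements. Depth $k$ covers the same operations on disjoint blocks of at most $k$ samples, even if the blocks are chosen adaptively. A rule that reads the registers in order, keeping $Q$ qubits and unlimited classical data between them, satisfies the memory condition. To see this, multiply out its Kraus operators.

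### 2.2 The construction

For a standard complex Gaussian vector $\xi\in\mathbb C^d$ we have $\mathbb E|\xi\rangle\langle\xi|=I$. Thus the operators $|\xi\rangle\langle\xi|$, weighted by the Gaussian measure, form a POVM. Given a projector $P$ of rank $r$, output 1 when $\|P\xi\|^2>r$. The resulting effect is
$$\mathbb E\big[\mathbf 1\{\|P\xi\|^2>r\}\,|\xi\rangle\langle\xi|\big]=\alpha_rI+\beta_rP,\qquad \beta_r=\frac{e^{-r}r^r}{r!}.\tag{2}$$

Indeed, let $W_r$ have the Gamma distribution of shape $r$ and scale one. By symmetry, the effect acts as $\alpha_r=\Pr[W_r>r]$ on the kernel of $P$. On the range of $P$ it acts as $\mathbb E[W_r\mathbf 1\{W_r>r\}]/r=\Pr[W_{r+1}>r]$. The difference is $\beta_r$. In particular, $\alpha_1=\beta_1=1/e$.

For each $k\ge1$ and each sufficiently large $d$, form a *sector* $j=(k,d)$ with Hilbert space $\mathbb C^d$, and write $k_j=k$. In this sector fix $\lceil d^{k+1/2}\rceil$ rank-one projectors $P_{j,x}$, drawn at random as in Lemma 1. Let $\mathcal H$ be the direct sum of the sectors. For weights $w_k\in[0,1]$, define
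$$\mathrm{Hyp}(w)=\{h_0\}\cup\{h_{j,x}\},\qquad h_0=\frac Ie,\qquad h_{j,x}=\frac{I+w_{k_j}P_{j,x}}e .\tag{3}$$

### 2.3 An optimal-rate class that needs maximal depth

**Theorem 1 (A constant fraction of the training set must be entangled).** Let $w_k=k^{-1/2}$. The countable class $\mathrm{Hyp}(w)$ is jointly measurable and satisfies $\mathrm{fat}_\gamma\le\gamma^{-2}$ for all $\gamma>0$. For every $0<\epsilon\le1/10$, the following statements hold.

1. **Sample complexity:** For $0<\delta\le1/8$, its $(\epsilon,\delta)$-sample complexity is $\Theta(\epsilon^{-2}\log(1/\delta))$. The upper bound is attained with depth $O(\epsilon^{-2})$.
2. **Depth:** For $\delta<1$, every $(\epsilon,\delta)$-PAC rule, proper or improper and with any number of samples, has depth greater than $1/(30\epsilon^2)$.
3. **Memory:** For $\delta<1$, no $(\epsilon,\delta)$-PAC rule uses finitely many qubits of memory.

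A rule with $m$ samples has depth at most $m$. At constant confidence, therefore, no class can require asymptotically greater depth relative to its sample complexity.

**Remark 1 (The gap in the earlier arguments).** Theorem 1 contradicts the universality claim in [3, Corollary 1], and it contradicts [5, Theorem 2]. Both rest on the analysis of DERM in [3]. The Rademacher complexity in that analysis belongs to the functions $f_h$ of the root *outcome*. It is bounded there by the fat-shattering dimension of the functions $\rho\mapsto\operatorname{Tr}h\rho$ of the *state*. These are different function classes, and the second dimension does not control the first complexity.

## 3 Main results: Matching bounds in finite dimension

In finite dimension, DERM on a suitable random subclass competes with every entangled rule. The next theorem determines the overhead.

**Theorem 2 (The advantage of entanglement for jointly measurable classes).** There are absolute constants $c,C,n_0>0$ such that the following statements hold.

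1. **Upper bound:** Let $\mathrm{Hyp}$ be a jointly measurable class on $\mathbb C^d$, $d\ge2$, with any domain. Suppose it is $(\epsilon,1/2)$-PAC learnable from $n\ge1$ samples, where $0<\epsilon\le1$. Then a rule that only applies the root to each sample is $(2\epsilon,\delta)$-PAC with at most
$$C\,\frac{n\ln d+\ln(1/\delta)}{\epsilon^2}$$
samples.

2. **Lower bound:** Let $n\ge n_0$ and $0<\epsilon\le1/10$, and let $d$ be sufficiently large in terms of $n$ and $\epsilon$. Some jointly measurable class on $\mathbb C^d$ is $(\epsilon,1/2)$-PAC learnable on all states from $n$ samples, while every $(2\epsilon,1/2)$-PAC rule of depth one needs at least
$$c\,\frac{n\ln d}{\epsilon^2}$$
samples.

3. **Larger blocks and memories:** For $\epsilon=1/10$, this lower bound also holds for rules of depth at most $cn$, and for rules with at most $cn\log_2d$ qubits of memory.

The $n$ original registers occupy $n\log_2d$ qubits. Part 3 therefore shows that avoiding the logarithmic overhead can require storing a constant fraction of these qubits coherently.

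## 4 Main results: Accuracy as a function of depth

Let $\mathrm{gap}_k(\mathrm{Hyp})$ be the infimum of all $\epsilon>0$ such that, for every $\delta>0$, some rule of depth at most $k$ is $(\epsilon,\delta)$-PAC. Define $\mathrm{gap}_\infty$ in the same way with no restriction on depth.

**Theorem 3 (Every monotone profile occurs).** Let $1/e\ge\epsilon_1\ge\epsilon_2\ge\dots\ge0$ and put $w_k=e\epsilon_k$. Then $\mathrm{Hyp}(w)$ is jointly measurable, has $\mathrm{fat}_\gamma\le\gamma^{-2}$, and satisfies
$$\mathrm{gap}_k=\epsilon_k\quad\text{for every }k,\qquad \mathrm{gap}_\infty=\lim_k\epsilon_k .$$

**Example 1 (One more sample per block).** Take $\epsilon_k=1/e$ for $k\le K$, and $\epsilon_k=0$ afterwards. The class is PAC learnable at depth $K+1$ and not at depth $K$.

**Example 2 (A class that is not learnable).** Take $\epsilon_k=1/e$ for all $k$. The class is jointly measurable and has finite fat-shattering dimension at every scale, but no rule learns it. So the characterization in [3, Corollary 1] fails even when entangled rules are allowed.

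## 5 Conclusion

Joint measurability lets a learner evaluate any short list of hypotheses on the same samples. We have shown that finding a good short list can still require a measurement entangled across a constant fraction of an optimal training set. In dimension $d$, forgoing entanglement costs a factor $\Theta(\epsilon^{-2}\log d)$ in the worst case.

Our classes are random, and we make no claim about computational efficiency. It would be useful to find explicit classes with the same properties. Another open problem is to determine the overhead in Theorem 2 when $d$ is small compared with $n$ and $1/\epsilon$.

## 6 Supplementary material: proofs

### 6.1 Known results that we use

**(F1) Shadow tomography** [19, Theorem 1.1]; see also [20]. Given $K\ge2$ effects on a finite-dimensional space and $\eta\in(0,1)$, one can estimate all their expectations within $\eta$, with probability at least $9/10$, from $O(\eta^{-2}\log^2K)$ copies of the state.

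**(F2) VC bounds** [22, Theorem 8.3], [23, Section 8.3]. Suppose that, for each $\rho$, the function $f(u,\rho)$ is a polynomial of degree at most $\ell$ in $u\in\mathbb R^N$. Then the sets $\{\rho:f(u,\rho)>0\}$ have VC dimension at most $2N\log_2(12\ell)$. For a family of VC dimension $v$ and $M$ independent samples, the expected largest difference between empirical and true measure is $O(\sqrt{v/M})$.

**(F3) Matrix Chernoff bound** [24]. Let $0\le X_i\le I$ be independent $D\times D$ matrices, and let $\lambda=\|\sum_i\mathbb EX_i\|$. Then $\Pr[\|\sum_iX_i\|\ge t]\le D(e\lambda/t)^t$ for $t\ge e\lambda$.

**(F4) Symmetric subspace** [25]. For a uniform unit vector $\psi\in\mathbb C^D$, we have $\mathbb E|\psi\rangle\langle\psi|^{\otimes m}=\mathsf S_m/\binom{D+m-1}m$. Here $\mathsf S_m$ projects onto the symmetric subspace.

**(F5) Permanents** [26]. A positive semidefinite matrix with unit diagonal has permanent at least 1.

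We also use two elementary facts. First, the empirical distribution of $m$ independent samples from a countable set has expected squared $\ell_2$ error at most $1/m$. Second, for finitely many projectors $G_x$, the operator $\sum_xG_x$ has the same norm as the block matrix $[G_xG_y]_{x,y}$. Hence
$$\Big\|\sum_xG_x\Big\|\le1+\big\|[\mathbf 1_{x\ne y}G_xG_y]_{x,y}\big\|.\tag{4}$$

### 6.2 Proof of Theorem 1

The proof has the following steps.

1. We choose random codes that imitate the continuous ensemble for all measurements of low depth or memory.
2. We verify joint measurability and the fat-shattering bound.
3. We bound the information obtainable from the continuous ensemble and transfer the bound to the codes.
4. We deduce the depth and memory lower bounds.
5. We construct a collective measurement that finds codewords of large overlap with an arbitrary state.
6. We learn one sector to accuracy $\eta$ from $O(k/\eta^2)$ samples.
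7. We combine the sectors, where the weights cancel the factor $k$.

We allow codewords of any rank $r$, since Theorem 2 needs this.

#### Step 1: Choosing the codes

Fix integers $k,r\ge1$ and a real number $a\in[k+\frac12,2k]$. Put
$$M=\lceil d^a\rceil,\qquad\theta=d^{-1/3},\qquad\kappa=d^{-(a-k)/3}.$$
Let $\mu$ be the law of the reduced state on $\mathbb C^d$ of a uniform unit vector in $\mathbb C^d\otimes\mathbb C^r$. Let $\mathcal V_m\subseteq(\mathbb C^d)^{\otimes m}$ consist of the vectors that are $k$-producible or have bond dimension at most $\lfloor d^{(k-1)/2}\rfloor$.

Let $\mathcal A$ be the family of sets
$$\{\rho:\langle v|\rho^{\otimes m}|v\rangle>\tau\},\qquad1\le m\le(\ln d)^2,\quad v\in\mathcal V_m,\quad\tau\in\mathbb R .$$
If $k\ge2$, also include in $\mathcal A$ all half-spaces $\{\rho:\operatorname{Tr}E\rho>\tau\}$ with $E$ Hermitian.

**Lemma 1 (Random codes).** For all sufficiently large $d$, there are rank-$r$ states $\rho_1,\dots,\rho_M$ with support projectors $P_1,\dots,P_M$ such that:

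- (i) $\|P_xP_y\|\le\theta$ whenever $x\ne y$;
- (ii) $\big|\frac1M\#\{x:\rho_x\in A\}-\mu(A)\big|\le\kappa$ for all $A\in\mathcal A$;
- (iii) if $r=1$ and $a=k+\frac12$, then $\|\sum_xP_x^{\otimes(k+1)}\|\le2k+3$.

*Proof.* Draw the states independently from $\mu$. We show that each property fails with probability $o(1)$ as $d\to\infty$, with $k,r,a$ fixed.

(i) We have $\|P_xP_y\|^2\le\operatorname{Tr}P_xP_y$. In random orthonormal bases of the two supports, this trace is a sum of $r^2$ squared overlaps, each between independent uniform unit vectors. Such a squared overlap exceeds $s$ with probability $(1-s)^{d-1}$. The failure probability is therefore at most $M^2r^2\exp(-(d-1)\theta^2/r^2)=o(1)$.

(ii) Fix $m$. There are at most $m^k$ nonempty sets $S\subseteq[m]$ with $|S|\le k$. Give each a free vector $v_S\in(\mathbb C^d)^{\otimes S}$, and consider
$$v=\sum_\pi\bigotimes_{S\in\pi}v_S ,$$
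where $\pi$ ranges over partitions into blocks of size at most $k$. Setting $v_S=0$ for the sets outside one partition shows that every $k$-producible vector has this form. This is a polynomial map of degree at most $m$ in at most $2(md)^k$ real variables.

The vectors of the permitted bond dimension are likewise the image of a map of degree $m$ in at most $2md^k$ real variables.

In both cases $\langle v|\rho^{\otimes m}|v\rangle-\tau$ has degree at most $2m$ in the parameters and $\tau$. By (F2), the corresponding sets have VC dimension at most $d^{k+o(1)}$. The half-spaces have VC dimension at most $d^2+1$, which obeys the same bound when $k\ge2$.

Each of these $O(\ln^2d)$ families thus has expected discrepancy at most $d^{-(a-k)/2+o(1)}$. Markov's inequality gives (ii).

(iii) By (F4), $\|\sum_x\mathbb EP_x^{\otimes(k+1)}\|=O(d^{-1/2})$. By (F3) with $t=2k+3$, the failure probability is $O(d^{k+1}d^{-k-3/2})=o(1)$. ∎

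In (3), the sector $(k,d)$ carries a code with $r=1$ and $a=k+\frac12$. We include every $d$ that is large enough for Lemma 1 and is at least the number $d_0(k)$ of Lemma 5.

#### Step 2: Joint measurability and fat-shattering dimension

This step holds for all weights $w$.

The root measures the sector $j$, applies the Gaussian POVM there, and reports $j$ together with the finitely many bits $\mathbf 1\{\|P_{j,x}\xi\|^2>1\}$. To implement $h_{j,x}$ when sector $j$ is reported, output the bit indexed by $x$ with probability $w_{k_j}$. In every other case, and always for $h_0$, output a Bernoulli$(1/e)$ bit. By (2), this gives the effects in (3).

Suppose that states $X_1,\dots,X_n$ are $\gamma$-shattered. For $s\in\{\pm1\}^n$, let $h_s$ realize the pattern $s$. Any two hypotheses are within Hilbert–Schmidt distance 1 of each other, so
$$2\gamma n\le\operatorname{Tr}\Big[(h_s-h_{-s})\sum_is_iX_i\Big]\le\Big\|\sum_is_iX_i\Big\|_2 .$$
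The right side has mean at most $\sqrt n$ over uniform signs. Hence $n\le\gamma^{-2}$.

#### Step 3: Measurements of low depth reveal little about a codeword

For a POVM $|v_z\rangle\langle v_z|\nu(dz)$ on $m$ copies, write
$$p(z|\rho)=\langle v_z|\rho^{\otimes m}|v_z\rangle,\qquad p(z)=\mathbb E_{\rho\sim\mu}\,p(z|\rho).$$
Let $J=\mathbb E\ln\frac{p(Z|\rho)}{p(Z)}$ be the mutual information between $\rho\sim\mu$ and the outcome $Z$.

**Lemma 2 (Information in the continuous ensemble).**

- (a) If $r=1$, then $J\le m\ln4$ for every POVM.
- (b) If every $v_z$ is a product vector and $m^3\le d$, then $J\le3m/r$.

*Proof.* (a) Let $D_m=\binom{d+m-1}m$ and $u=\mathsf S_mv_z$. By (F4),
$$p(z)=\frac{\|u\|^2}{D_m},\qquad\mathbb E_\mu\, p(z|\rho)^2=\frac{\|\mathsf S_{2m}(u\otimes u)\|^2}{D_{2m}}\le\frac{D_m^2}{D_{2m}}\,p(z)^2 .$$
Comparing rising factorials gives $D_m^2/D_{2m}\le\binom{2m}m\le4^m$. By Jensen's inequality,
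$$J\le\ln\int\frac{\mathbb E_\mu\, p(z|\rho)^2}{p(z)}\,\nu(dz)\le m\ln4 .$$

(b) After rescaling $\nu$, we may write $v_z=\phi_1\otimes\dots\otimes\phi_m$ with unit vectors $\phi_i$. Put $T_z=\sum_i|\phi_i\rangle\langle\phi_i|$. The measure $q=d^{-m}\nu$ is the outcome law on maximally mixed inputs. Nonnegativity of relative entropy and the inequality $\ln t\le t-1$ give
$$J\le\mathbb E\ln\big(d^mp(Z|\rho)\big)=\sum_i\mathbb E\ln\big(d\langle\phi_i|\rho|\phi_i\rangle\big)\le\mathbb E\big[d\operatorname{Tr}\rho T_Z-m\big].\tag{5}$$

We next compute the posterior mean of $\rho$. Let $\psi\in\mathbb C^{dr}$ be its uniform purification, and put $F=\mathsf S_m(|v_z\rangle\langle v_z|\otimes I)\mathsf S_m$. We have the identity
$$\mathsf S_{m+1}=\tfrac1{m+1}(\mathsf S_m\otimes I)\Big(I+\sum_{i\le m}\mathrm{SWAP}_{i,m+1}\Big)(\mathsf S_m\otimes I).$$
Together with (F4), it shows that $\mathbb E[\,|\psi\rangle\langle\psi|\mid z]$ is proportional to $(\operatorname{Tr}F)I+\sum_iF_i$, where $F_i$ is the marginal of $F$ on copy $i$. Normalizing and tracing out $\mathbb C^r$ gives
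$$\mathbb E[\rho\mid z]=\frac{rI+\Gamma_z}{dr+m},\qquad\Gamma_z\ge0,\quad\operatorname{Tr}\Gamma_z=m .$$
Substituting in (5), we obtain $J\le\frac mr\,\mathbb E\|T_Z\|$.

The operator $T_z$ has the same norm as the Gram matrix of the $\phi_i$. Therefore
$$\|T_z\|\le1+\Big(\sum_{i\ne l}|\langle\phi_i|\phi_l\rangle|^2\Big)^{1/2}.$$
Completeness of the POVM gives $\mathbb E_q|\langle\phi_i|\phi_l\rangle|^2=d^{-m}\operatorname{Tr}\mathrm{SWAP}_{i,l}=1/d$. Thus $\mathbb E_q\|T_Z\|\le1+m/\sqrt d$.

We compare the true outcome law with $q$ by the permanent argument of [7]. For $c\in[r]^m$, let $G_c$ be the Gram matrix of the vectors $\phi_i\otimes|c_i\rangle$. By (F4) and (F5),
$$p(z)=\sum_{c\in[r]^m}\frac{\operatorname{per}G_c}{dr(dr+1)\cdots(dr+m-1)}\ge d^{-m}\Big(1-\frac{m^2}d\Big).$$
So the two laws are within total variation distance $m^2/d$. Since $\|T_z\|\le m$, we conclude that $\mathbb E\|T_Z\|\le1+m/\sqrt d+m^3/d\le3$. ∎

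**Lemma 3 (Transfer to the code).** Fix a code from Lemma 1. Let $x$ be uniform in $[M]$, and let $m\le(\ln d)^2$. Measure $\rho_x^{\otimes m}$ by a POVM with vectors in $\mathcal V_m$, which may depend on the code. From the outcome, compute a set $\Lambda\subseteq[M]$ with $|\Lambda|\le2\kappa M$. Then
$$\Pr[x\in\Lambda]\le\frac{6(J+1)}{(a-k)\ln d}+3\sqrt\kappa ,$$
where $J$ is the information obtained by the same POVM under $\mu$.

*Proof.* Include any classical randomness in $z$. Put $B=\kappa^{-1/2}$ and
$$f_z(\rho)=\min\{p(z|\rho),Bp(z)\}=\int_0^{Bp(z)}\mathbf 1\{p(z|\rho)>\tau\}\,d\tau .$$
By Lemma 1(ii), for every $z$,
$$\frac1M\sum_xf_z(\rho_x)\ge\mathbb E_\mu f_z-\kappa Bp(z).$$

Under $\mu$, the variable $\iota=\ln(p(Z|\rho)/p(Z))$ satisfies $\Pr[\iota<-s]\le e^{-s}$. Its negative part therefore has mean at most 1, and its positive part has mean at most $J+1$. Hence
$$\int\mathbb E_\mu f_z\,\nu(dz)\ge\Pr[\iota\le\ln B]\ge1-\frac{J+1}{\ln B}.$$
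Combining the last two displays gives
$$\int\frac1M\sum_x\big(p(z|\rho_x)-f_z(\rho_x)\big)\,\nu(dz)\le\frac{J+1}{\ln B}+\kappa B .$$
Every summand on the left is nonnegative. Since $f_z\le Bp(z)$, we also have
$$\int\frac1M\sum_{x\in\Lambda(z)}f_z(\rho_x)\,\nu(dz)\le2\kappa B .$$
Add these bounds and use $\ln B=(a-k)(\ln d)/6$. ∎

Because $\kappa M\ge1$, the lemma applies in particular to a single guess for $x$.

#### Step 4: The depth and memory lower bounds

Let $k=\lfloor1/(30\epsilon^2)\rfloor$, so that $k\ge3$. Fix a possibly improper rule with $m$ samples that has depth at most $k$ or uses $Q<\infty$ qubits of memory. We consider the sectors $j=(k,d)$ as $d\to\infty$. Eventually $m\le(\ln d)^2$ and, in the memory case, $2^Q\le d^{(k-1)/2}$.

Let $\mathcal D_x$ give the pairs $(\rho_x,1)$ and $(I_j/d,0)$ with equal probability, where $I_j$ projects onto the sector. By (1), an effect $E$ has risk $\frac12-\frac12\operatorname{Tr}E(\rho_x-I_j/d)$. In particular,
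$$R(h_{j,x})=\frac12-\frac{1-1/d}{2e\sqrt k}.$$

For the output $E$, define
$$\Lambda=\{x:\operatorname{Tr}E(\rho_x-I_j/d)>d^{-1/4}\}.$$
By (F4), $\operatorname{Tr}E\rho$ has variance at most $1/d$ under $\mu$. Chebyshev's inequality and Lemma 1(ii) give $|\Lambda|\le(d^{-1/2}+\kappa)M\le2\kappa M$ for every effect $E$.

Take $x$ uniform and condition on the labels, which are independent of $x$. Each label-0 register is a uniform mixture of basis vectors. Contracting the POVM vectors with these basis vectors preserves both $k$-producibility and the bound on bond dimension. The rule therefore induces a measurement of $\rho_x^{\otimes m'}$, for some $m'\le m$, with vectors in $\mathcal V_{m'}$.

Lemmas 2(a) and 3 now give $\Pr[x\in\Lambda]\to0$. If $m'=0$, the same conclusion holds because $\Lambda$ is independent of $x$.

Hence, for some $x$, with probability $1-o(1)$ the excess risk under $\mathcal D_x$ is at least $1/(2e\sqrt k)-o(1)$. Since $4e^2<30$, this eventually exceeds $\epsilon$. This proves parts 2 and 3.

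#### Step 5: A measurement that finds codewords of large overlap

Suppose that $P_x$ accepts the input state with probability $\zeta$. Testing whether all of $t$ registers lie in its range succeeds with probability only $\zeta^t$. We test instead whether at least $t$ out of roughly $2t/\zeta$ registers do. The next lemma shows that these tests fit into one POVM after scaling by a factor of order $\zeta$, independently of $M$.

**Lemma 4 (Packing of threshold tests).** Let $P_1,\dots,P_M$ be projectors with $\|P_xP_y\|\le\theta\le1$ for $x\ne y$. Let $s\ge1$, $t=2s$ and $n\ge t$ be integers satisfying
$$M\theta^s\le\theta,\qquad2\theta\binom nt^2\le1 .$$
Write $P_x^{(i)}$ for $P_x$ acting on register $i$. Let $Q_x$ be the spectral projector of $\sum_{i=1}^nP_x^{(i)}$ for the interval $[t,\infty)$. Then
$$\sum_xQ_x\le\frac{2n}tI .$$

*Proof.* For $S\subseteq[n]$, write $P_x^S=\prod_{i\in S}P_x^{(i)}$. By (4),
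$$\Big\|\sum_xP_x^S\Big\|\le1+M\theta^s\le2\qquad\text{whenever }|S|\ge s.\tag{6}$$

Let $S$ and $T$ be intersecting sets of size $t$. We claim that the block matrix
$$K_{S,T}=[\mathbf 1_{x\ne y}P_x^SP_y^T]_{x,y}$$
has norm at most $2\theta$.

If $|S\cap T|\ge s$, every block has norm at most $\theta^s$. Then $\|K_{S,T}\|\le M\theta^s\le\theta$.

Otherwise both $S\setminus T$ and $T\setminus S$ have size at least $s$. Operators on disjoint registers commute, so
$$P_x^SP_y^T=P_y^{T\setminus S}\,\big(P_x^{S\cap T}P_y^{S\cap T}\big)\,P_x^{S\setminus T}.$$
For $x\ne y$, the middle factor has norm at most $\theta$. For block vectors $u=(u_x)$ and $v=(v_y)$, Cauchy–Schwarz and (6) give
$$
\begin{aligned}
|\langle u,K_{S,T}v\rangle|
&\le\theta\sum_{x,y}\|P_y^{T\setminus S}u_x\|\,\|P_x^{S\setminus T}v_y\|\\
&\le\theta\Big(\sum_{x,y}\|P_y^{T\setminus S}u_x\|^2\Big)^{1/2}\Big(\sum_{x,y}\|P_x^{S\setminus T}v_y\|^2\Big)^{1/2}
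\le2\theta\|u\|\|v\| .
\end{aligned}
$$
This proves the claim.

Now fix a register $i$, and put $G_x=P_x^{(i)}Q_x$. This projector expresses the event that $P_x$ accepts register $i$ and at least $t-1$ others. Split the event according to the first $t-1$ of those others:
$$G_x=\sum_{S\ni i,\ |S|=t}B_{x,S}P_x^S,\qquad B_{x,S}=\prod_{l\notin S,\ l<\max(S\setminus\{i\})}\big(I-P_x^{(l)}\big).$$
Each $B_{x,S}$ is a projector commuting with $P_x^S$. Consequently
$$[\mathbf 1_{x\ne y}G_xG_y]_{x,y}=\sum_{S,T\ni i}\operatorname{diag}(B_{x,S})\,K_{S,T}\,\operatorname{diag}(B_{y,T}).$$
This matrix has norm at most $2\theta\binom nt^2\le1$. By (4), $\sum_xP_x^{(i)}Q_x\le2I$.

Finally, $tQ_x\le\sum_iP_x^{(i)}Q_x$. Summing over $x$ proves the lemma. ∎

#### Step 6: Learning one sector

Given projectors $P_1,\dots,P_M$, put $P_0=0$ and define
$$F_y(x)=\operatorname{Tr}P_x\sigma_y,\qquad F(x)=F_0(x)+F_1(x),\qquad g(x)=F_1(x)-F_0(x).$$

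**Lemma 5 (Learning a nearly orthogonal family).** There are an absolute constant $C_0$ and numbers $d_0(k)$ with the following property. Let $d\ge d_0(k)$. Let $P_1,\dots,P_M$ be projectors on $\mathbb C^d$ with $M\le d^{2k}$ and $\|P_xP_y\|\le\theta=d^{-1/3}$ for $x\neq y$.

For every $\eta\in(0,1]$, there is a rule with at most $C_0k/\eta^2$ samples that, for every distribution, outputs $\hat x\in\{0,\dots,M\}$ satisfying
$$\Pr\big[g(\hat x)\ge\max_xg(x)-\eta\big]\ge4/5 .$$

*Proof.* Put
$$s=6k+1,\qquad t=2s,\qquad b=\lceil(k\ln d)^2\rceil,\qquad\zeta=\max\{\eta/2,1/b\}.$$
Then $M\theta^s\le\theta$. Choose $d_0(k)$ so that, for all $d\ge d_0(k)$,
$$b\ge4,\qquad2\theta(3tb)^{2t}\le1,\qquad37b\theta\le1 .$$
Let $x^*$ maximize $g$. The rule has three stages, each using fresh samples. The first two build a list $L\subseteq[M]$.

*Stage 1: large overlaps.* Let $n=\lceil2t/\zeta\rceil$, so that $n\le3t/\zeta\le3tb$. By Lemma 4, the operators $\frac t{2n}Q_x$ extend to a POVM on $n$ registers. Apply this POVM to $\lceil36/\zeta\rceil\le36b$ blocks, ignoring the labels, and put the returned indices in $L$. This uses $O(k/\zeta^2)=O(k/\eta^2)$ samples.

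Suppose that $F(x^*)\ge\zeta$. The expectation of $Q_{x^*}$ is the probability that a binomial variable with mean at least $2t$ is at least $t$. By Chebyshev's inequality this is at least $1/2$. Each block therefore returns $x^*$ with probability at least $\zeta/12$. So $x^*\in L$ with probability at least $1-e^{-3}>9/10$.

*Stage 2: small overlaps.* Run this stage only if $\eta/2<1/b$. Treat each group of $b$ labeled samples as one copy of $\omega^{\otimes b}$. Consider the $2M$ effects
$$I-\big(I-P_x\otimes|y\rangle\langle y|\big)^{\otimes b}.$$
Their expectations are $\varphi(F_y(x))$, where $\varphi(u)=1-(1-u)^b$. Use (F1) to estimate all of them within $b\eta/128<1$, with probability at least $9/10$. Since $\log^2(2M)=O(b)$, the number of samples is
$$b\cdot O\!\left(\frac{\log^2(2M)}{(b\eta)^2}\right)=O(\eta^{-2}).$$

On $[0,2/b]$ we have $\varphi'\ge b(1-2/b)^b\ge b/16$. Clip each estimate to $[0,\varphi(2/b)]$ and apply $\varphi^{-1}$. When the estimation succeeds, the resulting numbers satisfy
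$$\big|\hat F_y(x)-\min\{F_y(x),2/b\}\big|\le\frac\eta8<\frac1{4b}.$$
Call $x$ *eligible* if $\hat F_0(x)\le3/(2b)$. If an eligible index exists, add to $L$ an eligible $x'$ that maximizes $\hat F_1-\hat F_0$.

Eligibility forces $F_0(x')<2/b$. Therefore $g(x')\ge\hat F_1(x')-\hat F_0(x')-\eta/4$.

Suppose now that $x^*\ne0$ and $F(x^*)<1/b$. Then $x^*$ is eligible, and $\hat F_1(x^*)-\hat F_0(x^*)\ge g(x^*)-\eta/4$. It follows that $g(x')\ge g(x^*)-\eta/2$.

*Stage 3: selection.* With probability at least $9/10$, the set $L\cup\{0\}$ contains an index within $\eta/2$ of optimal. There are three cases.

- If $g(x^*)\le\eta/2$, the index 0 suffices.
- If $F(x^*)\ge\zeta$, Stage 1 applies.
- Otherwise $\eta/2<g(x^*)\le F(x^*)<\zeta$. Then $\zeta=1/b$, and Stage 2 applies.

Since $|L|\le37b\le1/\theta$, inequality (4) gives $\sum_{x\in L}P_x\le2I$. Extend $\{P_x/2\}_{x\in L}$ to a POVM, apply it to fresh samples, and record the labels. The pair $(x,y)$ occurs with probability $F_y(x)/2$.

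By the $\ell_2$ bound for empirical distributions, $O(\eta^{-2})$ samples estimate every $g(x)$ with $x\in L$ within $\eta/4$, with probability at least $9/10$. Output the index in $L\cup\{0\}$ with the largest estimate, using the estimate 0 for the index 0. ∎

#### Step 7: Combining the sectors

Let $p_j$ be the probability that measuring the sector gives $j$. Let $g_j$ be the function $g$ for the conditional labeled state in that sector. By (1),
$$R(h_0)-R(h_{j,x})=\frac{p_j\,g_j(x)}{e\sqrt{k_j}}.\tag{7}$$

Take $m=\lceil C_1/\epsilon^2\rceil$ samples, where $C_1$ is a large absolute constant, and measure their sectors. Conditionally on these outcomes, the $N_j$ samples in sector $j$ are independent copies of its conditional state. In each occupied sector, apply Lemma 5 with $\eta_j=\sqrt{C_0k_j/N_j}$. If $\eta_j>1$, return the index 0, which meets the guarantee automatically. We obtain at most one candidate per sector, and we add $h_0$ to the candidates.

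If the supremum of (7) is at most $\epsilon/4$, then $h_0$ has excess risk at most $\epsilon/4$.

Otherwise the supremum is attained, because only finitely many sectors have $p_j\ge\epsilon/4$. Let $j$ be an optimal sector. By Chebyshev's inequality, $N_j\ge mp_j/2$ with probability at least $9/10$. Given this, with probability at least $4/5$ its candidate has excess risk at most
$$\frac{p_j\eta_j}{e\sqrt{k_j}}\le\sqrt{\frac{2C_0p_j}m}\le\frac\epsilon4 .$$

The candidates' projectors are mutually orthogonal. Measure them on $m$ fresh samples and record the labels. By the $\ell_2$ bound, this estimates (7) for all candidates within $\epsilon/8$, with probability at least $9/10$. Selecting the best estimate gives excess risk at most $\epsilon/2$, with overall probability at least $1/2$.

Repeat this procedure $\lceil\log_2(2/\delta)\rceil$ times independently. With probability at least $1-\delta/2$, some output has excess risk at most $\epsilon/2$. Select among the outputs by denoised empirical risk on fresh samples. By Hoeffding's inequality, $O(\epsilon^{-2}\log(1/\delta))$ samples estimate all their risks within $\epsilon/4$, with probability at least $1-\delta/2$. The resulting rule is $(\epsilon,\delta)$-PAC and has depth at most $m$.

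For the matching lower bound, let the state always be a fixed codeword from a sector with $k_j=1$. Let $\Pr[Y=1]=(1\pm6\epsilon)/2$. The acceptance probabilities of the hypotheses lie in $[1/e,2/e]$, and both endpoints occur. An $\epsilon$-optimal hypothesis must have acceptance probability within $1/6$ of the appropriate endpoint. Since $1/e>1/3$, it determines the sign of the bias.

The two label distributions have relative entropy $O(\epsilon^2)$. Distinguishing them with error at most $\delta\le1/8$ therefore takes $\Omega(\epsilon^{-2}\log(1/\delta))$ samples. This completes the proof of Theorem 1. ∎

### 6.3 Proof of Theorem 2

#### Step 1: The upper bound

Let $\mathsf M$ be the POVM of the given rule on $(\mathbb C^d\otimes\mathbb C^2)^{\otimes n}$. Define a probability measure on $\mathrm{Hyp}$ by
$$\pi(A)=\frac{\operatorname{Tr}\mathsf M(A)}{(2d)^n}.$$
It does not depend on $\mathcal D$. For any $\mathcal D$, the set $A$ of $\epsilon$-optimal hypotheses satisfies
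$$\operatorname{Tr}\mathsf M(A)\ge\operatorname{Tr}\mathsf M(A)\omega^{\otimes n}\ge\tfrac12 .$$

Draw $K=\lceil2(2d)^n\ln(2/\delta)\rceil$ hypotheses independently from $\pi$. With probability at least $1-\delta/2$, one of them is $\epsilon$-optimal.

By Hoeffding's inequality, $O(\epsilon^{-2}\ln(K/\delta))$ root outcomes make all $K$ denoised empirical risks accurate within $\epsilon/2$, with probability at least $1-\delta/2$. Their minimizer is then $2\epsilon$-optimal. Since $\ln(K/\delta)=O(n\ln d+\ln(1/\delta))$, part 1 follows.

#### Step 2: The class for the lower bounds

Take $n_0=72C_0$, and put
$$k=\Big\lfloor\frac n{36C_0}\Big\rfloor\ge2,\qquad r=\Big\lfloor\frac1{100\epsilon^2}\Big\rfloor\ge\frac1{200\epsilon^2},\qquad a=2k .$$
Take a code from Lemma 1 with these parameters and with $d\ge d_0(k)$. Let
$$\mathrm{Hyp}=\{\alpha_rI+\beta_rP_x:0\le x\le M\},\qquad P_0=0 .$$
By (2), this class is jointly measurable, with a root that has finitely many outcomes.

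Stirling's bounds give $1/(e\sqrt r)\le\beta_r\le1/\sqrt{2\pi r}$. Hence $3\epsilon\le\beta_r\le6\epsilon$. By (1) and Lemma 5 with $\eta=1/6$, the class is $(\epsilon,1/2)$-PAC learnable from at most $36C_0k\le n$ samples.

#### Step 3: The lower bounds

Let $\mathcal D_x$ always give $(\rho_x,1)$. For $y\ne x$ we have $\operatorname{Tr}P_y\rho_x\le\theta^2$. So every hypothesis other than the one indexed by $x$ has excess risk at least $\beta_r(1-\theta^2)>2\epsilon$. A $(2\epsilon,1/2)$-PAC rule must therefore identify $x$ with probability at least $1/2$.

Suppose that a rule of depth one uses $m\le rk(\ln d)/100$ samples. For large $d$ we have $m\le(\ln d)^2$ and $m^3\le d$. Lemmas 2(b) and 3 bound its probability of identifying a uniform $x$ by
$$\frac{6(3m/r+1)}{k\ln d}+3\sqrt\kappa\le0.18+o(1)<\frac12 .$$
Thus every successful rule has $m>rk(\ln d)/100=\Omega(n\epsilon^{-2}\ln d)$. This proves part 2.

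When $\epsilon=1/10$ we have $r=1$. Lemma 2(a) then gives $J\le3m$ for every POVM. The same calculation therefore applies to all rules whose vectors lie in $\mathcal V_m$. These include the rules of depth at most $k$ and those with at most $\frac{k-1}2\log_2d$ qubits of memory. Since $k-1=\Omega(n)$, part 3 follows. ∎

### 6.4 Proof of Theorem 3

Joint measurability and the fat-shattering bound were proved in Step 2 of Section 6.2.

#### Step 1: The bound $\mathrm{gap}_k\ge\epsilon_k$

Let $\epsilon<\epsilon_k$, and fix a rule of depth at most $k$. In the sector $j=(k,d)$, let $\mathcal D_x$ always give $(\rho_x,1)$. Every hypothesis other than $h_{j,x}$ has excess risk at least $\epsilon_k(1-\theta^2)$, which exceeds $\epsilon$ for large $d$.

By Lemmas 2(a) and 3, the rule identifies a uniform $x$ with probability tending to zero as $d\to\infty$. It is therefore not $(\epsilon,\delta)$-PAC for any $\delta<1$.

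#### Step 2: The bound $\mathrm{gap}_k\le\epsilon_k$

Let $\epsilon>\epsilon'>\epsilon_k$ and $\delta>0$. For each $1\le l<k$, Lemma 1(iii) and orthogonality of the sectors show that the operators
$$\frac1{2l+3}P_{j,x}^{\otimes(l+1)},\qquad k_j=l,$$
extend to a POVM on $l+1\le k$ registers. Apply each of these POVMs to $\lceil(2k+1)(\epsilon')^{-k}\ln(2/\delta)\rceil$ fresh blocks. List the returned hypotheses together with $h_0$.

Suppose that $h_0$ is not $\epsilon'$-optimal. As in Step 7 of Section 6.2, an optimal hypothesis $h_{j,x}$ then exists, and
$$\epsilon'<R(h_0)-R(h_{j,x})\le\epsilon_{k_j}\operatorname{Tr}P_{j,x}(\sigma_0+\sigma_1).$$
This forces $k_j<k$ and $\operatorname{Tr}P_{j,x}(\sigma_0+\sigma_1)>\epsilon'$. Each block measured with $l=k_j$ therefore returns this hypothesis with probability at least $(\epsilon')^k/(2k+1)$.

In either case, the list contains an $\epsilon'$-optimal hypothesis with probability at least $1-\delta/2$. Its length is bounded independently of $\mathcal D$. A fixed finite number of root outcomes therefore estimates all the listed risks within $(\epsilon-\epsilon')/2$, with probability at least $1-\delta/2$. Selecting the best gives an $(\epsilon,\delta)$-PAC rule of depth at most $k$.

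#### Completing the proof

Clearly $\mathrm{gap}_\infty\le\lim_k\epsilon_k$. Conversely, a rule with $m$ samples has depth at most $m$. By Step 1, it is not $(\epsilon,1/2)$-PAC for any $\epsilon<\lim_k\epsilon_k$. Hence $\mathrm{gap}_\infty=\lim_k\epsilon_k$. ∎
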